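# The Memory Cost of Probabilistic Bisection: A Logarithmic Law and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic bisection algorithm (PBA) locates a uniformly distributed root from noisy comparisons at the best possible exponential rate, the capacity of the noise channel. To do so it carries a posterior that grows with the number of queries. This paper determines how much of that memory is needed. We study *staircase rules*, which move the query point and rescale a step size according to a finite internal state, without reading either number. Answers are flipped independently with a known probability $p$, and the goal is almost sure convergence at every fixed root with an exponent of $1-\delta$ times capacity. For fixed $p$, we prove that $\Theta(\log(1/\delta))$ bits of state are necessary and sufficient. For weak signals the cost is polynomial: if $\eta=1-2p$ is small and $\eta^2\le\delta\le(\ln(1/\eta))^{-12}$, it is $\delta^{-1/2}$ bits, up to powers of $\ln(1/\eta)$. The upper bounds use random shifts, and the lower bounds allow arbitrary randomization. We also show that, for fixed $p$ and a uniformly distributed root, a rule that remembers only the last $O(\log n)$ answers reproduces the first $n$ queries of PBA exactly, with high probability.

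## 1. Introduction

Binary search is optimal in two ways at once. It gains one bit per query, and **it needs no memory beyond a position and a step size**: move in the indicated direction, then halve the step.

When answers can be wrong, these two virtues are found in different algorithms. Staircase methods keep a position, a step size and a few bits about recent answers. Examples are the up-and-down design (Dixon & Mood, 1948), adaptive delta modulation (Jayant, 1970) and the basic step-size rule of Rprop (Riedmiller & Braun, 1993). The probabilistic bisection algorithm (PBA; Horstein, 1963) instead keeps a posterior distribution and queries its median. For a uniformly distributed root, it attains the capacity of the noise channel (Shayevitz & Feder, 2011), and its mean error decays geometrically (Waeber et al., 2013). For a fixed root, Frazier et al. (2019) proved almost sure geometric convergence under a conservative update. Wang, Cheng & Xu (2026) give an exponential bound on the mean error of the original algorithm by studying how its queries oscillate across the root.

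Wang et al. close by raising the problem of implementing PBA. Each query adds a jump to the posterior density, and the exact median depends on all of them. This leads to a basic question: **is the posterior necessary, or can a step-size rule driven by the recent oscillations do as well?**

Earlier work does not settle this. The algorithms with sharp query complexity that we know of maintain Bayesian weights whose description grows with the number of queries (Burnashev & Zigangirov, 1974; Ben-Or & Hassidim, 2008; Dereniowski et al., 2021; Gu & Xu, 2023; Gretta & Price, 2023). Low-complexity versions of posterior matching reduce the cost to a polynomial in that number (Chiu & Javidi, 2020; Yavas, 2026). Backtracking searches need no posterior, but lose a constant factor in the rate (Feige et al., 1994). Finite-memory inference has a long history, mostly for independent samples (Hellman & Cover, 1970; Berg et al., 2023). We know of no earlier memory lower bound for approaching capacity in noisy bisection.

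We answer the question for staircase rules with a known noise level $p$. Let $\delta$ be the fraction of capacity that may be lost.

- **For fixed $p$, the cost is $\Theta(\log(1/\delta))$ bits** (Theorem 1). Finite rules approach capacity exponentially fast in their number of bits, and never reach it.
- **PBA is itself close to a staircase** (Theorem 2). For fixed $p$ and a uniform root, its first $n$ queries coincide with high probability with those of an explicit rule that remembers $O(\log n)$ answers.
- **For weak signals, the cost is $\delta^{-1/2}$ bits**, up to powers of $\ln(1/\eta)$ (Theorem 3). This holds when $\eta=1-2p$ is small and $\eta^2\le\delta\le(\ln(1/\eta))^{-12}$. In this regime a near-optimal rule must store a histogram of the posterior, at least implicitly.

Section 2 treats a fixed noise level and develops the two facts about queries behind it. Section 3 treats weak signals, and Section 4 concludes. The remaining proofs are in Appendix A.

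## 2. Memory Cost of Noisy Bisection

### 2.1. Setup

Let $\theta^*$ be the unknown root. The answer $Y_t$ to a query $X_t\in\mathbb R$ is $\mathbb 1\{\theta^*\le X_t\}$, flipped independently with a known probability $p\in(0,1/2)$. Put
$$\eta=1-2p,\qquad \alpha=1+\eta,\qquad\beta=1-\eta,$$
$$\kappa(x)=\tfrac12\big[(1+x)\ln(1+x)+(1-x)\ln(1-x)\big].$$
Then $x^2/2\le\kappa(x)\le x^2$ on $[-1,1]$, and the capacity is $C=\kappa(\eta)$.

**Probabilistic bisection.** PBA starts from the uniform distribution on $[0,1]$ and queries the current median. It multiplies the density by $\alpha$ on the side indicated by the answer, and by $\beta$ on the other side. As in Shayevitz & Feder (2011), we describe it by composing the increasing maps
$$h_1(u)=\begin{cases}u/\alpha,&u\le1-p,\\ 1-(1-u)/\beta,&u\ge 1-p,\end{cases}\qquad h_0(u)=1-h_1(1-u).$$
For a binary word $w=w_1\cdots w_n$, let $h_w=h_{w_1}\circ\cdots\circ h_{w_n}$ and $x(w)=h_w(1/2)$. After the answers $w$, the posterior distribution function is $h_w^{-1}$ and the next query is $x(w)$.

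**Definition 1** (Staircase). A staircase with $S$ states has a position $X_t\in\mathbb R$, a step size $s_t>0$ and a state $q_t\in\{1,\dots,S\}$, with given initial values. After querying $X_t$, it sets
$$(a_t,b_t,q_{t+1})=\Delta_t(q_t,Y_t,\omega),\qquad X_{t+1}=X_t+a_ts_t,\qquad s_{t+1}=b_ts_t .$$
The maps $\Delta_t$ are arbitrary measurable maps with $b_t>0$. The random seed $\omega$ is independent of the root and the noise.

**Definition 2** (Memory cost). A staircase *achieves rate* $R$ if, for every $\theta^*\in[0,1]$,
$$\liminf_{n\to\infty}\,-\tfrac1n\ln|X_n-\theta^*|\ge R\quad\text{almost surely.}$$
Let $M(p,\delta)$ be the least value of $\log_2S$ among staircases that achieve rate $(1-\delta)C$.

*Remark* 1 (The model). The position and step size are written but never read. Some such restriction is needed, because the low digits of a readable real number can hold the whole history. Our lower bounds allow a free clock and a seed shared across time. Our upper bounds need neither: the rules are time-invariant, draw a fresh uniform shift from time to time, and work for every $\theta^*\in\mathbb R$.

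### 2.2. The Logarithmic Law

**Theorem 1** (Logarithmic law). *For every $p\in(0,1/2)$ there are constants $c_p,A_p,\delta_p>0$ such that*
$$c_p\ln(1/\delta)\le M(p,\delta)\le A_p\ln(1/\delta)\qquad\text{for all }0<\delta\le\delta_p .$$
*In particular, no staircase with finitely many states achieves rate $C$.*

The upper bound is built on the following deterministic staircase, which has fewer than $2^k$ states.

**Windowed PBA.** Start with $X=1/2$, $s=1$ and the empty word $w$. After each answer $y$:

1. Add $s\,[x(wy)-x(w)]$ to $X$, and append $y$ to $w$.
2. If $w$ now has length $k$, divide $s$ by $\alpha$ when $w_1=\mathbb 1\{x(w)<1/2\}$, and by $\beta$ otherwise. Then delete the first letter $w_1$.

In the second step, the later answers decide whether the oldest one was true. The step size absorbs this verdict, and the answer is forgotten.

**Theorem 2** (PBA from a sliding window). *Let $\theta^*$ be uniform on $[0,1]$, and run PBA and windowed PBA with the same noise. Their queries $X_1,\dots,X_{n+1}$ are identical with probability at least $1-2n^2e^{-\eta^2k/32}$.*

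**Key Challenges and Contributions.** Restarting PBA in blocks gives a finite rule, but storing a block's answers costs a power of $1/\delta$ in bits. Theorem 2 reduces this to a logarithm. A random shift and a backtracking step then give a guarantee at every fixed root.

The lower bound faces a different obstacle. The two real registers can determine the entire history, so counting states is not enough. We use the fact that the registers act only affinely. Fix the seed and the time. From a configuration $(X,s,q)$, the query made after a further word $v$ is
$$X+s\,z(q,v),\tag{1}$$
where $z(q,v)$ does not depend on $X$ or $s$. A rule close to capacity must follow the posterior median, and we show that medians vary in too many ways to have the form (1).

### 2.3. Analysis of Query Behaviors

Let $\theta^*$ have a continuous prior, and let each query be a function of the earlier answers. Write $\pi_t$ for the posterior after $t$ answers and $F_t$ for its distribution function. Set
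$$Z_t=2Y_t-1,\qquad V_t=F_{t-1}(X_t),\qquad D_t=2V_t-1 .$$
The *imbalance* $D_t$ vanishes for PBA. Call query $t$ *balanced* if $|D_t|\le1/2$. For a set $J$ of positive mass, let $\varphi_t(J)=2\pi_{t-1}\big((-\infty,X_t]\mid J\big)-1$. Bayes' rule reads
$$\mathbb P(Z_t=z\mid Y_1,\dots,Y_{t-1})=\frac{1+\eta zD_t}{2},\qquad \pi_t(J)=\pi_{t-1}(J)\,\frac{1+\eta Z_t\varphi_t(J)}{1+\eta Z_tD_t}.\tag{2}$$
Let $\Psi_t(x)=\sqrt{F_t(x)(1-F_t(x))}$. Throughout, "between" includes the endpoints.

**Proposition 1** (Old points are left behind). *Let $x$ be determined by the first $j$ answers. Let $E$ be the event that at least $k$ of the queries $j+1,\dots,t$ are balanced. Then $\mathbb E[\Psi_t(x)\mathbb 1_E]\le\frac12e^{-\eta^2k/32}$, and*
$$\mathbb P\big(E,\ \text{query }t+1\text{ is balanced},\ x\text{ lies between }\theta^*\text{ and }X_{t+1}\big)\le\tfrac32e^{-\eta^2k/32}.$$

**Proposition 2** (Medians remember the order of answers). *There is a constant $A$, depending only on $p$, with the following property. For every $m\ge1$ there are words $w_\sigma$ of a common length, indexed by $\sigma\in\{0,1\}^m$, words $v_1,\dots,v_m$, and numbers $c_1,\dots,c_m\in(0,1)$ such that*
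$$|w_\sigma v_i|\le Am\quad\text{and}\quad(2\sigma_i-1)\big(x(w_\sigma v_i)-c_i\big)\ge e^{-Am}\qquad\text{for all }\sigma,i.$$

**Implications.** By Proposition 1, PBA is exponentially unlikely to cross a query made $k$ steps earlier, so old answers usually matter only through one scale factor. By Proposition 2, any one of $m$ earlier bits can still be recovered by a suitable continuation of length $O(m)$. These matching exponential scales produce the logarithmic law.

**Proof of Proposition 1.** We may assume $0<F_j(x)<1$. Fix a step $i>j$, and let $\varphi$ and $\varphi'$ be the values of $\varphi_i$ on $(-\infty,x]$ and $(x,\infty)$. By (2), the conditional mean of $\Psi_i(x)/\Psi_{i-1}(x)$ is
$$\tfrac12\sum_{z=\pm1}\sqrt{(1+\eta z\varphi)(1+\eta z\varphi')}\le\sqrt{1-\eta^2(\varphi-\varphi')^2/4}.$$
This is the usual bound on Hellinger affinity in terms of total variation. If $x\le X_i$, then $\varphi=1$ and $\varphi'\le D_i$. Otherwise $\varphi'=-1$ and $\varphi\ge D_i$. A balanced query therefore has $\varphi-\varphi'\ge1/2$, and the mean is at most $e^{-\eta^2/32}$.

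Hence $e^{\eta^2N_i/32}\Psi_i(x)$ is a supermartingale, where $N_i$ counts the balanced queries in $(j,i]$. Since $\Psi_j\le1/2$, the first claim follows.

Now condition on $t$ answers and suppose that query $t+1$ is balanced. If $x<X_{t+1}$, then $F_t(x)\le3/4$, and $x$ lies between $\theta^*$ and $X_{t+1}$ with probability $F_t(x)\le\sqrt3\,\Psi_t(x)$. The case $x>X_{t+1}$ is symmetric. If $x=X_{t+1}$, then $3\Psi_t(x)\ge1$. In every case the probability is at most $3\Psi_t(x)$, which gives the second claim. $\square$

**Proof of Proposition 2.** The maps $h_0$ and $h_1$ commute near $0$ and near $1$, but not in the middle. We place $m$ copies of this discrepancy at separate locations, a device familiar from groups of piecewise linear maps (Brin & Squier, 1985).

Both $h_{01}$ and $h_{10}$ equal $u/(\alpha\beta)$ on $[0,p]$, and both equal $1-(1-u)/(\alpha\beta)$ on $[1-p,1]$. Let $U=[\frac12,1-\frac1{2\alpha}]$. Since $\frac1{2\alpha}>p$, we have $U\subset[\frac12,1-p)$. Direct substitution gives
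$$h_{01}(u)-h_{10}(u)=\min\Big\{\frac{\eta^2}{\alpha^2},\ \frac{\eta(\alpha-2u)}{\alpha^2\beta}\Big\}\ge d_0>0\qquad(u\in U),\tag{3}$$
where $d_0$ depends only on $p$.

Choose $r\ge1$ with $\alpha^{-r}\le p$. Define the blocks $B_0=1^r10$ and $B_1=1^r01$, and put $\lambda=1/(\alpha^{r+1}\beta)<1$ and $\mu=1/(\alpha\beta^{r+1})>1$. For either block $B$:

- If $u\le p$, then $h_B(u)=\lambda u$.
- If $\mu(1-u)\le1/2$, then $1-h_B(u)=\mu(1-u)$.

For the second statement, note that the distance to $1$ is at most $\beta/2=p$ before the two-letter map is applied, and also before each of the $r$ applications of $h_1$.

Let $w_\sigma=B_{\sigma_1}\cdots B_{\sigma_m}$ and $v_i=0^{n_i}$, where $n_i$ is the least nonnegative integer with $\mu^{m-i}\alpha^{-n_i}\le1$. All these words have length $O(m)$.

We evaluate $x(w_\sigma v_i)$ from the right, starting with $1-x(v_i)=\alpha^{-n_i}/2$. Blocks $m,\dots,i+1$ carry this point to
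$$u_i=1-\tfrac12\mu^{m-i}\alpha^{-n_i}\in U,$$
whatever $\sigma$ is. Both $h_{01}(u_i)$ and $h_{10}(u_i)$ are at most $1-p/(\alpha\beta)\le 1-p$. The map $h_1^r$ in block $i$ therefore multiplies them by $\alpha^{-r}$ and sends them into $[0,p]$. Each remaining block multiplies by $\lambda$. Thus
$$x(w_\sigma v_i)=\lambda^{i-1}\alpha^{-r}\cdot\begin{cases}h_{01}(u_i),&\sigma_i=1,\\h_{10}(u_i),&\sigma_i=0.\end{cases}$$
Take $c_i$ to be the midpoint of these two values and apply (3). $\square$

## 3. Extension to Weak Signals

The constants in Theorem 1 depend on $p$. We now let the answers approach fair coin flips, as they do when one observes the sign of a very noisy measurement. Write $\Lambda=\ln(1/\eta)$.

**Theorem 3** (Square-root law). *There are absolute constants $c,A,\eta_0>0$ such that, whenever $\eta\le\eta_0$ and $\eta^2\le\delta\le\Lambda^{-12}$,*
$$\frac{c}{\Lambda^4\sqrt\delta}\le M(p,\delta)\le\frac{A\Lambda^3}{\sqrt\delta}.$$
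*In particular, if $\delta=\eta^a$ for a fixed $a\in(0,2]$, then $M(p,\delta)=\delta^{-1/2+o(1)}$ as $\eta\to0$.*

A query with imbalance $D$ wastes a fraction of order $D^2$ of the capacity. A rule may therefore miss the median by about $\sqrt\delta$ in posterior mass. The upper bound spends this freedom on reusing query points. It keeps the posterior constant on dyadic cells of mass about $\sqrt\delta$ and discards cells that drift into the tails. It can be viewed as a version of the Burnashev–Zigangirov grid that refines itself and forgets.

The lower bound shows that no substantially shorter summary exists. First, the answers received by a near-optimal rule look like fair coins. Feeding the rule actual fair coins therefore produces an approximate sample from the posterior, so its configuration encodes a histogram. Second, the logarithms of adjacent histogram ratios form, up to a small error, a martingale whose variance is spread over about $\delta^{-1/2}$ coordinates. No small set of vectors can approximate such a martingale. The proofs are in Subsections A.4 and A.5.

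## 4. Conclusion and Further Remarks

At a fixed noise level, logarithmically many bits of state recover almost all of the efficiency of PBA. For weak signals, in the range of Theorem 3, the required memory follows a square-root law.

Our results concern the almost sure exponent under independent noise of a known level. They do not address the exponent of the mean error, and the model does not charge for computing a transition. We have not determined the best constants in Theorem 1, the dependence on $\eta$ when $\delta<\eta^2$, or whether the random shifts can be removed.

## A. Missing Proofs

### A.1. Auxiliary Lemmas

**Lemma 1** (A high rate forces balance). *Suppose a staircase achieves rate $(1-\delta)C$. Let $\theta^*$ be uniform on $[0,1]$, and define posteriors conditionally on the seed. Then $\limsup_n\frac1n\sum_{t\le n}\mathbb ED_t^2\le2\delta$.*

*Proof.* By (2) and the chain rule, the mutual information satisfies
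$$I(\theta^*;\omega,Y_1,\dots,Y_n)=nC-\sum_{t\le n}\mathbb E\kappa(\eta D_t)\le nC-\frac{\eta^2}2\sum_{t\le n}\mathbb ED_t^2 .$$
For $0<R<(1-\delta)C$, the event $|X_{n+1}-\theta^*|\le e^{-Rn}$ has probability tending to one. If $\theta^*$ were independent of $X_{n+1}$, its probability would be at most $2e^{-Rn}$. By data processing, the mutual information is at least $Rn-o(n)$. Let $R\uparrow(1-\delta)C$ and use $C\le\eta^2$. $\square$

**Lemma 2** (Few patterns). *Let $L\ge2$ and $z_1,x_1,\dots,z_L,x_L\in\mathbb R$. The vector $(\mathbb 1\{X+sz_l>x_l\})_{l\le L}$ takes at most $L^2$ values as $(X,s)$ ranges over $\mathbb R^2$.*

*Proof.* Decreasing $X$ slightly preserves the vector and moves $(X,s)$ off all the lines $X+sz_l=x_l$. These lines cut the plane into at most $1+L(L+1)/2\le L^2$ regions. $\square$

**Lemma 3** (Masses move slowly). *Let $n\ge1$ and $n\eta^2\le1/24$. Let $J$ be a set of positive mass determined by the first $j$ answers. Then*
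$$\mathbb P\Big(\max_{j\le t\le j+n}\Big|\ln\frac{\pi_t(J)}{\pi_j(J)}\Big|>\frac12\Big)\le2\exp\Big(-\frac1{288\,n\eta^2}\Big).$$

*Proof.* By (2), each increment of $\ln\pi_t(J)$ lies in $[-3\eta,3\eta]$. Its conditional mean is minus a relative entropy. That entropy is at most the corresponding chi-square divergence, $\eta^2(D_t-\varphi_t)^2/(1-\eta^2\varphi_t^2)\le6\eta^2$. The total drift is therefore at most $1/4$ in absolute value. Apply the maximal Azuma–Hoeffding inequality to the centered sum. $\square$

**Lemma 4** (Balance gives accuracy). *Let $\theta^*$ be uniform on $[0,1]$. Let $1\le k<T$, $0\le d\le1/2$, $y>0$ and $g=\ln(\alpha/\beta)$. The probability that $|D_t|\le d$ for all $t\le T+1$ and yet*
$$|X_{T+1}-\theta^*|>\exp\big(-(T-k)(C-\eta^2d^2)+2y\big)$$
*is at most $2Te^{-\eta^2k/32}+2e^{-2y^2/(Tg^2)}$.*

*Proof.* Put $j=T-k$ and work on the event that all these imbalances are at most $d$. Then $X_{T+1}\in(0,1)$. The posterior density $f_j$ is constant on each piece of $[0,1]$ cut out by $X_1,\dots,X_j$. By Proposition 1, except with probability $2Te^{-\eta^2k/32}$, the points $\theta^*$ and $X_{T+1}$ lie in the same piece. That piece has length at most $1/f_j(\theta^*)$.

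Now
$$\ln f_j(\theta^*)=\sum_{t\le j}\ln L_t-\sum_{t\le j}\ln(1+\eta Z_tD_t),$$
where $L_t=\alpha$ for a true answer and $L_t=\beta$ for a false one. The terms of the first sum are independent with mean $C$. Given the earlier answers, a term of the second sum has mean $\kappa(\eta D_t)\le\eta^2D_t^2$. Every term has conditional range at most $g$. Apply the Azuma–Hoeffding inequality to each sum with deviation $y$. $\square$

A *pass* with parameters $(T,\rho,\varepsilon,B)$, where $B\ge1$, is a deterministic time-invariant staircase that keeps $s=1$ and stops after $T$ answers. It must always satisfy $|X_t|\le B$ for $t\le T+1$. For a uniform root in $[0,1]$, it must satisfy $\mathbb P(|X_{T+1}-\theta^*|>\rho)\le\varepsilon$.

The next lemma combines a standard random shift with the backtracking of Feige et al. (1994), in the zooming form of Brockett & Liberzon (2000).

**Lemma 5** (From a pass to every root). *Suppose there is a pass with $S_0$ states, and put $k_0=\lceil2\eta^{-2}\ln(1/\varepsilon)\rceil$. Then a time-invariant randomized staircase with $S_0+O(k_0^2)$ states achieves, at every $\theta^*\in\mathbb R$, the rate*
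$$\frac{\ln(1/(8\rho))-20\,\varepsilon\ln(2B/\rho)}{T+2k_0},$$
*provided that $\rho<1/8$ and this number is positive.*

*Proof.* Let $\Gamma=2B/\rho$. The rule works in rounds, each starting with a window $(x-s,x+s]$. It queries each endpoint $k_0$ times and decides by majority whether the window contains $\theta^*$.

- If the verdict is no, it keeps $x$ and multiplies $s$ by $\Gamma$.
- If the verdict is yes, it draws $U$ uniformly from $[0,1]$ and runs the pass in the coordinates $u\mapsto x-s-2sU+4su$. The final position becomes the new $x$, and the new half-width is $8\rho s$.

All of these operations have the form allowed by Definition 1.

Call a round *bad* if a majority is wrong, or if the window contains $\theta^*$ and the pass misses it by more than $4\rho s$. Each majority errs with probability at most $\varepsilon$. If the window contains $\theta^*$, the coordinate of $\theta^*$ in the pass is uniform on a subinterval of $[0,1]$ of length $1/2$. The pass then misses with probability at most $2\varepsilon$. So each round is bad with conditional probability at most $4\varepsilon$. By the martingale strong law, the number $N'$ of bad rounds among the first $N$ is at most $4\varepsilon N+o(N)$ almost surely.

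Define the *level* $L$ as the least nonnegative integer with $\theta^*\in(x-\Gamma^Ls,x+\Gamma^Ls]$, and let $L_0$ be its initial value. A pass moves $x$ by at most $7Bs$, and $(\Gamma^L+7B)/(8\rho)<\Gamma^{L+1}$. Hence no round raises the level by more than one. A good round lowers a positive level by one. At level zero, a good round keeps the level and multiplies $s$ by $8\rho$.

It follows that the level after $N$ rounds is at most $N'+L_0$, and that all but $2N'+L_0$ of these rounds are good rounds at level zero. Since $1/(8\rho)\le\Gamma$, every query in the next round has error $O\big((8\rho)^N\Gamma^{5N'}\big)$, with a constant independent of $N$. A round uses at most $T+2k_0$ queries, which gives the stated rate. $\square$

### A.2. Proof of Theorem 2

Let $X_t$ denote the queries of PBA and $f_t$ its posterior densities. Let $E$ be the event that $X_i$ does not lie between $\theta^*$ and $X_t$ for any $i\ge1$ and $i+k\le t\le n+1$. By Proposition 1 and a union bound, $\mathbb P(E^c)\le2n^2e^{-\eta^2k/32}$. We work on $E$.

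Fix $t\le n$ and put $j=\max(t-k,0)$. We show by induction that, just before answer $t$, windowed PBA is at $X_t$, holds the word $w=Y_{j+1}\cdots Y_{t-1}$, and has $s=1/f_j(\theta^*)$. This is clear for $t=1$.

The points $X_t$, $X_{t+1}$ and $\theta^*$ lie in one piece cut out by $X_1,\dots,X_j$. On that piece $F_j$ is affine with slope $f_j(\theta^*)$. The composition formula for PBA gives $F_j(X_t)=x(w)$ and $F_j(X_{t+1})=x(wY_t)$. Therefore
$$X_{t+1}-X_t=\frac{x(wY_t)-x(w)}{f_j(\theta^*)},$$
which is the move made in step 1.

Suppose now that $t\ge k$. Since $F_j(X_{j+1})=1/2$, the inequality $x(wY_t)<1/2$ is equivalent to $X_{t+1}<X_{j+1}$. On $E$, this is equivalent to $\theta^*\le X_{j+1}$. So step 2 divides by $\alpha$ exactly when answer $j+1$ was true. The new step size is $1/f_{j+1}(\theta^*)$, as required. $\square$

### A.3. Proof of Theorem 1

Constants in this subsection depend only on $p$, and $\delta$ is sufficiently small.

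**Upper bound.** Take $T=\lceil\delta^{-3}\rceil$ and $k=\lceil128\eta^{-2}\ln T\rceil$, and run windowed PBA for $T$ steps. Its step size is determined by the time and the number of divisions by $\alpha$. Storing these two counters in the state lets us keep $s=1$, using at most $(T+1)^22^k$ states. All positions are bounded by $B=1+T\beta^{-T}$.

Apply Theorem 2, and apply Lemma 4 with $d=0$ and $y=\delta CT/8$. They show that this is a pass with $\rho=e^{-(1-\delta/2)CT}$ and $\varepsilon=\delta^2$. Lemma 5 gives the rate
$$\frac{(1-\delta/2)CT-O(\delta^2T)}{T+O(\ln(1/\delta))}\ge(1-\delta)C$$
with $O(\ln(1/\delta))$ bits.

**Lower bound.** Suppose a staircase with $S$ states achieves rate $(1-\delta)C$, and let $\theta^*$ be uniform. Put $m=2\lceil\log_2S\rceil+18$, so that $2^m>Sm^2$. With $A$ from Proposition 2, let $K=\lceil Am\rceil$ and $\zeta=p^Ke^{-Am}/4$.

Fix the seed and any history, and let $F$ be the current posterior distribution function. It is continuous and strictly increasing on $[0,1]$. Write $X(w)$ for the query after the further answers $w$, and $D(w)$ for its imbalance. We claim that
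$$|D(w)|>\zeta\quad\text{for some word }w\text{ with }|w|\le K.\tag{4}$$

Suppose not. An answer $Z$ to a query with quantile $V$ and imbalance $D$ composes the distribution function with the map
$$u\mapsto\frac{u+\eta Z\,(2\min(u,V)-u)}{1+\eta ZD}.$$
For $D=0$ this map is $h_Y^{-1}$, which is $2$-Lipschitz. In general it is uniformly within $2|D|$ of $h_Y^{-1}$.

By induction, the posterior distribution function after $w$ is within $2\zeta(2^{|w|}-1)$ of $h_w^{-1}\circ F$. Its value at $X(w)$ is within $\zeta/2$ of $1/2$. Since $h_w$ is $\beta^{-|w|}$-Lipschitz,
$$|F(X(w))-x(w)|\le2\zeta p^{-|w|}<e^{-Am}\qquad(|w|\le K).$$
Proposition 2 now gives
$$\sigma_i=\mathbb 1\{X(w_\sigma v_i)>F^{-1}(c_i)\}\qquad\text{for all }\sigma,i.$$

The words $w_\sigma$ have a common length. So by (1), $X(w_\sigma v_i)=X+s\,z(q,v_i)$, where $(X,s,q)$ is the configuration after $w_\sigma$. By Lemma 2, each state $q$ accounts for at most $m^2$ vectors $\sigma$. Hence $2^m\le Sm^2$, a contradiction. This proves (4).

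Every answer has conditional probability at least $p$. By (4), the expected sum of $D_t^2$ over any $K+1$ consecutive queries is at least $p^K\zeta^2$. Lemma 1 yields
$$2\delta\ge\frac{p^K\zeta^2}{K+1}\ge e^{-A'm}$$
for a constant $A'$. Thus $\log_2S\ge c_p\ln(1/\delta)$ for small $\delta$. $\square$

### A.4. Proof of Theorem 3: Upper Bound

In this subsection and the next, all implied constants are absolute and $\eta$ is sufficiently small. We use a short and a long time scale,
$$n=\big\lfloor\eta^{-2}/(10^4\Lambda)\big\rfloor,\qquad k=\big\lceil10^4\eta^{-2}\Lambda\big\rceil .\tag{5}$$
The bound in Lemma 3 is then at most $2\eta^{34}$. Also $e^{-\eta^2k/64}\le\eta^{150}$ and $k/n=O(\Lambda^2)$.

**The pass.** Let $T=\lceil\eta^{-8}\rceil$, $\ell=\sqrt\delta/4$ and $\gamma=\eta^{22}$. The rule keeps an interval divided into dyadic cells, initially the single cell $(0,1]$. The *weight* of a cell is its posterior mass conditioned on the current interval. At time $0$ and after each answer, the rule does the following.

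1. At each end, delete the longest run of cells of total weight at most $\gamma$. Then renormalize.
2. While some cell has weight above $\ell$, split it in half.
3. Move to a cell boundary at which the cumulative weight is within $\ell/2$ of $1/2$.

No past query lies in the interior of a cell. The density on a cell is therefore constant and proportional to $(\alpha/\beta)^e$, where $e$ counts the answers that agree with the cell. The state records the depth and count of each cell, the index of the current query, and the time. The next state and the move are functions of this state and the answer.

A weight at most doubles in one step, so depths are $O(T)$ and each cell costs $O(\Lambda)$ bits. Each new cell has weight above $\ell/2$, so there are at most $2/\ell$ splits per step and $O(\eta^{-9})$ in all. We show that the following three statements hold together with probability $1-O(\eta^4)$.

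**Step 1: Queries are nearly medians.** Let $I_t$ be the interval retained at time $t$. Then $\mathbb E\pi_t(I_t^c)=\mathbb P(\theta^*\notin I_t)\le2\gamma t$. By Markov's inequality and a union bound, except with probability $O(\eta^4)$ we have $\pi_t(I_t^c)\le\eta^2$ for all $t\le T$. On this event,
$$|D_t|\le\ell+2\eta^2\le\sqrt\delta/3\qquad(t\le T+1).$$
The next two steps take place on this event.

**Step 2: No interior boundary survives $k$ steps.** Let $x$ be a boundary created at time $j\le T-k$. By Proposition 1, $\Psi_{j+k}(x)\le\gamma/2$ except with probability $\eta^{150}/\gamma$. In that case one side of $x$ has posterior mass at most $\gamma/2$, hence weight at most $\gamma$. It is deleted by time $j+k$. A union bound covers all $O(\eta^{-9})$ boundaries.

**Step 3: At most $8/\ell$ splits occur in any period $(j,j+n]$.** Apply Lemma 3 to every cell at time $j$, to its halves and to its quarters. After a union bound over these sets and over $j$, none of them gains more than a factor $e^{1/2}$ in mass during its period.

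Such a set with $\pi_j$-mass at most $\ell/4$ keeps weight below $\ell$, so neither it nor any of its subintervals is split. This applies to all quarters. The only intervals that can be split are thus cells and halves of $\pi_j$-mass above $\ell/4$. There are at most $4/\ell$ of each kind.

**Conclusion.** By Steps 2 and 3, the number of cells never exceeds
$$1+\frac2\ell+\frac8\ell\Big(\frac kn+1\Big)=O(\Lambda^2/\sqrt\delta).$$
Modify the rule so that it stops moving if this bound would be exceeded. It then uses $O(\Lambda^3/\sqrt\delta)$ bits.

Apply Lemma 4 to the unmodified rule with $d=\sqrt\delta/3$ and $y=\delta CT/8$. Here $\eta^2d^2\le2\delta C/9$, $k/T=o(\delta)$, and $y^2/(Tg^2)\ge c\eta^{-2}$. The modified rule is therefore a pass with $B=1$, $\varepsilon=\eta^3$ and $\rho=e^{-(1-\delta/2)CT}$. Lemma 5 gives the rate $C(1-\delta/2-O(\eta^3))\ge(1-\delta)C$, still with $O(\Lambda^3/\sqrt\delta)$ bits. $\square$

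### A.5. Proof of Theorem 3: Lower Bound

Suppose a staircase with $S$ states achieves rate $(1-\delta)C$, and let $\theta^*$ be uniform. Take $n,k$ from (5), and set
$$\tau=n\eta^2\asymp\Lambda^{-1},\qquad m=\big\lfloor\delta^{-1/2}\Lambda^{-2}\big\rfloor,\qquad\lambda=1/m\asymp\sqrt\delta\,\Lambda^2 .$$
The assumptions on $\delta$ give $\eta\le\lambda=O(\Lambda^{-4})$.

By Lemma 1, there are a seed and a history given which the next $n+2k$ queries have mean squared imbalance at most $3\delta$. Condition on them and restart the clock at $0$. Then
$$\sum_{t=1}^{n+2k}\mathbb ED_t^2\le9\delta k .\tag{6}$$
Divide $\mathbb R$ into cells $J_i=(x_{i-1},x_i]$ of $\pi_0$-mass $\lambda$, for $i=1,\dots,m$, with the two outer cells unbounded. Let $\mu_t=(\pi_t(J_i))_{i\le m}$.

**Step 1: The configuration encodes the histogram.** We construct a random vector $\hat\nu$, taking at most $S\eta^{-7}$ values, such that
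$$\mathbb E\|\mu_n-\hat\nu\|_1=O(\sqrt{\delta\Lambda}).\tag{7}$$

By (6), some $t_*\in(n+k,n+2k]$ has $\mathbb ED_{t_*}^2\le9\delta$. Query $t_*$ is unbalanced with probability at most $36\delta$. More than half of the queries $n+1,\dots,n+k$ are unbalanced with probability at most $72\delta$. Applying Proposition 1 to each boundary $x_i$, we find that $\theta^*$ and $X_{t_*}$ lie in different cells with probability $O(\delta)$. So if $\nu'$ is the law of the cell of $X_{t_*}$ given the first $n$ answers, then $\mathbb E\|\mu_n-\nu'\|_1=O(\delta)$.

Let $\nu$ be the corresponding law when the answers after time $n$ are replaced by fair coins. By (2) and the chain rule, the relative entropy of the true conditional law of these answers with respect to fair coins has expectation
$$\sum_{n<t<t_*}\mathbb E\kappa(\eta D_t)\le9\eta^2\delta k=O(\delta\Lambda).$$
Pinsker's and Jensen's inequalities give $\mathbb E\|\nu'-\nu\|_1=O(\sqrt{\delta\Lambda})$.

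Let $(X,s,q)$ be the configuration after $n$ answers. By (1), $\nu$ is the law of the cell containing $X+sz$, where the law of $z$ depends only on $q$. Replace that law by the uniform law on its quantiles $z_{q,1},\dots,z_{q,N}$ of orders $1/N,\dots,1$, where $N=\lceil\eta^{-2}\rceil$. This changes its distribution function by at most $1/N$. The resulting cell law $\hat\nu$ satisfies $\|\hat\nu-\nu\|_1\le2m/N\le2\sqrt\delta$, which proves (7).

Finally, $\hat\nu$ is determined by $q$ and the indicators $\mathbb 1\{X+sz_{q,l}>x_i\}$. By Lemma 2 it takes at most $S(mN)^2\le S\eta^{-7}$ values.

**Step 2: The queries do not linger in one cell.** Let $E$ be the event that all entries of $\mu_0,\dots,\mu_n$ lie in $[\lambda/2,2\lambda]$. By Lemma 3, $\mathbb P(E^c)\le\eta$. Call a step $t\le n$ *regular* if $|D_t|\le\lambda$ and all entries of $\mu_{t-1}$ are at most $2\lambda$. A regular query lies in neither outer cell.

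Fix $1<i<m$ and consider the martingale $G_t=F_t(x_i)-1/2$. At a regular step with $X_t\in J_i$ we have $|G_{t-1}|\le3\lambda$, and (2) gives
$$|G_t-G_{t-1}|=\frac{2\eta V_t(1-F_{t-1}(x_i))}{1+\eta Z_tD_t}\in[\eta/4,\eta].$$
Let $\psi$ be the convex function with $\psi(0)=\psi'(0)=0$ and $\psi''=\mathbb 1_{[-4\lambda,4\lambda]}$. Then $\psi(G_t)$ is a submartingale with values in $[0,2\lambda]$. Because $\eta\le\lambda$, its conditional drift at each such step is at least $\eta^2/32$.

After any stopping time, the expected number of further regular steps in $J_i$ is therefore at most $64\lambda/\eta^2$. Iterating Markov's inequality, their total number reaches $l\lceil128\lambda/\eta^2\rceil$ with probability at most $2^{-l}$. Take $l=\lceil4\Lambda\rceil$ and a union bound over the cells. Except with probability $\eta$, every cell receives at most
$$Q=\lceil4\Lambda\rceil\lceil128\lambda/\eta^2\rceil=O(\lambda\Lambda/\eta^2)$$
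regular steps.

Call step $t$ *counted* if it is regular and fewer than $Q$ earlier regular steps used the same cell. This is decided before answer $t$. By (6), the expected number of uncounted steps is at most
$$2\eta n+9\delta k/\lambda^2=O(n\Lambda^{-2}).\tag{8}$$

**Step 3: The histogram determines a sub-Gaussian vector.** Define $\xi,v_t\in\mathbb R^{m-1}$ by
$$\xi(i)=\ln\frac{\mu_n(i)}{\mu_n(i+1)},\qquad v_t(i)=\varphi_t(J_i)-\varphi_t(J_{i+1}).$$
If $X_t\in J_i$, then $v_t$ is nonnegative, is supported on $\{i-1,i\}$, and has $\|v_t\|_1\le2$. Equality holds when $1<i<m$, and then $\|v_t\|_2^2\ge2$.

The variables $\tilde Z_t=Z_t-\eta D_t$ are martingale differences with conditional variance $1-\eta^2D_t^2$. By (2) and the mean value theorem, step $t$ contributes $\eta\tilde Z_tv_t(i)$ to $\xi(i)$, up to an error of $3\eta^2v_t(i)$. Therefore
$$\Big\|\xi-\eta\sum_{t\le n}\tilde Z_tv_t\Big\|_1\le6\tau .$$
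Put $W=\eta\sum_{t\text{ counted}}\tilde Z_tv_t$. Orthogonality of martingale differences and (8) give
$$\mathbb E\|\xi-W\|_2\le6\tau+O(\sqrt\tau/\Lambda)=O(\Lambda^{-1}).\tag{9}$$

The same facts give $\mathbb E\|W\|_2^2\ge\tau$. The increments of $W$ have norm at most $4\eta$, so Burkholder's inequality in Hilbert space gives $\mathbb E\|W\|_2^4=O(\tau^2)$. By the Paley–Zygmund inequality, there is an absolute constant $c_0>0$ with
$$\mathbb P\big(\|W\|_2^2\ge\tau/2\big)\ge c_0.\tag{10}$$

On the other hand, let $e$ be a fixed unit vector. If $X_t\in J_i$, then $\langle e,v_t\rangle^2\le4(e_{i-1}^2+e_i^2)$. Each cell has at most $Q$ counted steps, so $\sum_{t\text{ counted}}\langle e,v_t\rangle^2\le8Q$ on every path. Hoeffding's lemma, applied conditionally at each step, gives $\mathbb E\exp(a\langle e,W\rangle)\le\exp(4a^2\eta^2Q)$ for all real $a$. Hence
$$\mathbb P\big(\langle e,W\rangle\ge\sqrt{\tau/8}\big)\le\exp\Big(-\frac{\tau}{128\,\eta^2Q}\Big).\tag{11}$$

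**Step 4: Counting.** Clip the entries of $\hat\nu$ to $[\lambda/2,2\lambda]$, and let $\hat\xi$ be the vector of logarithms of adjacent ratios. On $E$ we have $\|\xi-\hat\xi\|_2\le(4/\lambda)\|\mu_n-\hat\nu\|_1$. By (7), the right side has mean $O(\Lambda^{-3/2})$.

Since $\sqrt\tau\asymp\Lambda^{-1/2}$, this bound, (9), (10) and Markov's inequality show that, with probability at least $c_0/2$,
$$\|W\|_2\ge\sqrt{\tau/2}\qquad\text{and}\qquad\|W-\hat\xi\|_2\le\|W\|_2/4 .$$
On this event the unit vector $e=\hat\xi/\|\hat\xi\|_2$ satisfies
$$\langle e,W\rangle\ge\|\hat\xi\|_2-\|W-\hat\xi\|_2\ge\|W\|_2/2\ge\sqrt{\tau/8}.$$
This vector ranges over a fixed set of at most $S\eta^{-7}$ values. A union bound in (11) gives
$$\frac{c_0}2\le S\eta^{-7}\exp\Big(-\frac{\tau}{128\,\eta^2Q}\Big).$$
Since $\tau/(\eta^2Q)\asymp1/(\lambda\Lambda^2)\asymp\delta^{-1/2}\Lambda^{-4}$, we obtain
$$\ln S\ge c\,\delta^{-1/2}\Lambda^{-4}-7\Lambda-O(1).$$
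The assumption $\delta\le\Lambda^{-12}$ makes the first term at least $c\Lambda^2$, so it dominates the others for small $\eta$. This proves the lower bound. $\square$
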